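# A SHORT PROOF OF THE STABILITY OF APPROXIMATE KKT POINTS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the stability theorem of Li, Yao and Zheng (J. Nonlinear Convex Anal., 16, 1385–1396 (2015)) for approximate KKT points of a smooth vector optimization problem in normed spaces, under their assumptions of a dually compact ordering cone and the weak Robinson qualification. The proof minimizes the KKT residual at the limit point and compares it with nearby residuals through one inequality. We also deduce their KKT condition for weak Pareto solutions when the decision space is complete, and show by an example that completeness cannot be omitted there.

*2010 Mathematics Subject Classification.* 90C29, 90C31, 90C46.

*Key words and phrases.* Vector optimization, ε-KKT point, stability, dually compact cone.

## 1. Introduction

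The Karush-Kuhn-Tucker (KKT) condition is the basic first order test for constrained optimality. Numerical methods usually meet it only up to an error, so one wants to know what can be said about a limit of approximate KKT points (cf. [1, 4, 5, 10, 11]). Let $X,Y,Z,W$ be real normed spaces, let $K\subset Y$ and $Q\subset Z$ be closed convex cones, and let $f:X\to Y$, $g:X\to Z$, $h:X\to W$ be continuously Fréchet differentiable. We study the problem

$$(\mathcal P)\qquad K-\min f(x)\quad\text{subject to } g(x)\in -Q \text{ and } h(x)=0.$$

Durea, Dutta and Tammer [4] proved stability results for $\varepsilon$-KKT points of $(\mathcal P)$ in Banach spaces, with $K$ and $Q$ solid, $W$ finite dimensional and a Mangasarian-Fromovitz condition. Li, Yao and Zheng [11, Theorems 4.3 and 4.5] extended them to normed spaces, assuming only that $K$ is dually compact and that a weak Robinson qualification holds. Their proof shows that the multipliers attached to the approximating points are bounded, extracts weak* convergent subnets, and passes to the limit in pairings where both the point and the multiplier vary. It also uses a lemma on dually compact cones quoted from a preprint. Related results on limits of asymptotic KKT sequences, for scalar problems in Banach spaces, appear in [1, Section 5.1] and [10]. Bounding approximate multipliers and taking their limit is also the method of the elementary finite dimensional treatment in [9].

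In this paper, we prove the theorem of [11] in full generality without taking a limit of multipliers. We first choose the multiplier with the least residual at the limit point. A single inequality, (3.2) below, then shows that no multiplier at a nearby point can do appreciably better. The only limit to be computed is one of real numbers, and stationarity and complementarity are handled together. The same inequality also sharpens the constant of [11] (Corollary 3.3).

Several ingredients are old. Estimate (3.1) comes from the easy half of [11, Lemma 3.1], and is a dual form of the regularity condition of Robinson [12] and Zowe and Kurcyusz [14]. The use of weak* compactness and the final normalization are as in [11]. Least KKT residuals serve as proximity measures in finite dimensions [5, 6], and compactness of level sets is a standard tool in the study of optimal values [2]. Our contribution is the shorter route through these facts, and we prove each step, citing only textbook functional analysis.

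Since the stability theorem yields the KKT condition of [11], we treat it first, in Section 3. Section 4 is not needed for its proof. There we derive the KKT condition for weak Pareto solutions when $X$ is complete. That result is stated in [11, Theorem 3.4] for arbitrary normed spaces, and in that generality it is false (Example 4.2).

## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$, and $B(x,\delta)$ for the open ball with center $x$ and radius $\delta$. The dual cone of $K$ is $K^+:=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\ \ \forall y\in K\}$. Put

$$\mathbb 1_{K^+}:=\{y^*\in K^+:\|y^*\|=1\},\qquad S:=\mathrm{w}^*\text{-}\mathrm{cl}(\mathbb 1_{K^+}),\qquad \rho_K:=\inf_{y^*\in S}\|y^*\|.$$

Thus $S\subset K^+\cap B_{Y^*}$. Following Zheng and Ng [13], $K$ is called *dually compact* if there is a compact set $C\subset Y$ such that

$$\|y^*\|\le\sup_{y\in C}\langle y^*,y\rangle\qquad\forall y^*\in K^+. \tag{2.1}$$

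The *weak Robinson qualification* of [11] at $\bar x\in X$ requires that, for some $r>0$,

$$r(B_Z\times B_W)\subset \mathrm{cl}\big((\nabla g(\bar x),\nabla h(\bar x))(B_X)+Q\times\{0\}\big). \tag{WRQ}$$

Let $F:=(f,g,h)$ and $D:=K\times Q\times\{0\}$, so that $D^+=K^+\times Q^+\times W^*$. We give $Y\times Z\times W$ the maximum norm. An element $m=(y^*,z^*,w^*)$ of its dual then has norm $\|y^*\|+\|z^*\|+\|w^*\|$. The *residual* of $m$ at $x\in X$ is

$$R_x(m):=\max\big\{\|m\circ\nabla F(x)\|,\ |\langle z^*,g(x)\rangle|\big\}. \tag{2.2}$$

It is positively homogeneous in $m$. It is also weak* lower semicontinuous in $m$, being a supremum of absolute values of evaluations.

**Definition 2.1** ([4, 11]). Let $\varepsilon\ge0$.

(i) $\hat T(\varepsilon)$, the set of *normal $\varepsilon$-KKT points*, consists of all $x\in X$ such that $d(g(x),-Q)\le\varepsilon$, $\|h(x)\|\le\varepsilon$, and $R_x(m)\le\varepsilon$ for some $m\in\mathbb 1_{K^+}\times Q^+\times W^*$.

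(ii) $T(\varepsilon)$, the set of *$\varepsilon$-KKT points*, consists of all feasible $x$ such that $\|m\circ\nabla F(x)\|\le\varepsilon$ for some $m\in\mathbb 1_{K^+}\times Q^+\times W^*$.

As usual, $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$ means that there are $\mu_n\to\varepsilon^+$ and $x_n\to\bar x$ with $x_n\in\hat T(\mu_n)$, and likewise for $T$.

The proof in Section 3 uses the Banach-Alaoglu theorem: a bounded weak* closed subset of the dual of a normed space is weak* compact.

## 3. Approximate KKT points

The following is [11, Theorems 4.3 and 4.5], except that $\bar x$ need not be assumed feasible.

**Theorem 3.1.** *Let $X,Y,Z,W$ be normed spaces, $\bar x\in X$ and $\varepsilon\ge0$. Suppose that $K$ is dually compact and that* (WRQ) *holds at $\bar x$. Then*

$$\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)\ \Longrightarrow\ \bar x\in\hat T(\varepsilon/\rho_K).$$

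*In particular, $\bar x\in\limsup_{\mu\to0^+}\hat T(\mu)$ implies $\bar x\in\hat T(0)$. The same holds with $T$ in place of $\hat T$.*

*Proof.* Let $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$. Write $R:=R_{\bar x}$ and $M:=S\times Q^+\times W^*$, which is then nonempty. For $m=(y^*,z^*,w^*)\in D^+$, take the infimum of the functional $(z^*,w^*)$ over each side of (WRQ). This gives

$$r(\|z^*\|+\|w^*\|)\le\|z^*\circ\nabla g(\bar x)+w^*\circ\nabla h(\bar x)\|\le R(m)+\|\nabla f(\bar x)\|\,\|y^*\|.$$

Hence, with $c:=1+(1+\|\nabla f(\bar x)\|)/r$,

$$\|m\|\le c\,\big(\|y^*\|+R(m)\big)\qquad\forall m\in D^+. \tag{3.1}$$

In particular, $\|m\|\le c(1+R(m))$ on $M$. The sublevel sets of $R$ in $M$ are therefore bounded and weak* closed, hence weak* compact. So $R$ attains its minimum over $M$ at some $\bar m=(\bar y^*,\bar z^*,\bar w^*)$.

Let $\omega(x):=\max\{\|\nabla F(x)-\nabla F(\bar x)\|,\|g(x)-g(\bar x)\|\}$, which tends to $0$ as $x\to\bar x$. If $c\,\omega(x)<1$, then every $m\in M$ satisfies

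$$\begin{aligned}1+R_x(m)&\ge 1+R(m)-\omega(x)\|m\|\\&\ge(1-c\,\omega(x))(1+R(m))\ \ge\ (1-c\,\omega(x))(1+R(\bar m)).\end{aligned}\tag{3.2}$$

When $x\in\hat T(\mu)$, the left side is at most $1+\mu$ for some $m\in M$. Letting $x\to\bar x$ and $\mu\to\varepsilon$, we obtain $R(\bar m)\le\varepsilon$.

To normalize $\bar m$, cover the set $C$ of (2.1) by finitely many balls $B(y_i,\frac12)$. Then $\max_i\langle y^*,y_i\rangle\ge\frac12$ on $\mathbb 1_{K^+}$, and so on its weak* closure $S$. Thus $0<\rho_K\le\|\bar y^*\|\le1$. The multiplier $\bar m/\|\bar y^*\|$ lies in $\mathbb 1_{K^+}\times Q^+\times W^*$ and has residual at most $\varepsilon/\rho_K$. By continuity, $d(g(\bar x),-Q)$ and $\|h(\bar x)\|$ are at most $\varepsilon\le\varepsilon/\rho_K$. Hence $\bar x\in\hat T(\varepsilon/\rho_K)$.

For $T$, delete the second entry of the maximum in (2.2). The argument is unchanged, and $\bar x$ is feasible because the feasible set is closed. □

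The next statement contains [11, Corollary 4.4].

**Corollary 3.2.** *Let $Y$ be finite dimensional, $Z,W$ be Banach spaces, $\bar x\in X$ and $\varepsilon\ge0$. Suppose that $(\nabla g(\bar x),\nabla h(\bar x))(X)+Q\times\{0\}=Z\times W$. Then $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$ implies $\bar x\in\hat T(\varepsilon)$.*

*Proof.* The right side of (WRQ) is closed, convex and absorbing, so it is a neighborhood of $0$ by Baire's theorem. Moreover, (2.1) holds with $C=B_Y$, and $S=\mathbb 1_{K^+}$. Thus Theorem 3.1 applies with $\rho_K=1$. □

Inequality (3.2) also shows that $\varepsilon/\rho_K$ can be replaced by any number larger than $\varepsilon$, with no compactness assumption on $K$. This improves Theorem 3.1 whenever $\varepsilon>0$ and $\rho_K<1$.

**Corollary 3.3.** *Let $X,Y,Z,W$ be normed spaces, $K$ be any closed convex cone and $\varepsilon\ge0$. Suppose that* (WRQ) *holds at $\bar x\in\limsup_{\mu\to\varepsilon^+}\hat T(\mu)$. Then $\bar x\in\hat T(\nu)$ for every $\nu>\varepsilon$.*

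*Proof.* Dual compactness was not used to obtain (3.2). Choose $\mu$ and $x\in\hat T(\mu)$ with $1+\mu\le(1-c\,\omega(x))(1+\nu)$, and let $m\in\mathbb 1_{K^+}\times Q^+\times W^*$ satisfy $R_x(m)\le\mu$. By (3.2), the same $m$ satisfies $R_{\bar x}(m)\le\nu$. The bounds on $d(g(\bar x),-Q)$ and $\|h(\bar x)\|$ follow by continuity. □

**Remark 3.4.** One cannot take $\nu=\varepsilon$ in general, even if $\mathrm{int}(K)\neq\emptyset$. Let $X=Y=\ell^2$ with unit vectors $e_0,e_1,\dots$, let $Z=W=\{0\}$, and put

$$K=K^+=\Big\{y:\ y_0\ge\Big(\sum_{k\ge1}y_k^2\Big)^{1/2}\Big\},\qquad f(x)=\Big(x_0,x_1,\frac{x_2}2,\frac{x_3}3,\dots\Big).$$

Every unit vector $y\in K^+$ has $\|y\circ f\|^2=y_0^2+\sum_{k\ge1}y_k^2/k^2>\frac12$. The value $\frac12$ is approached along $y=(e_0+e_k)/\sqrt2$. Hence $\hat T(\nu)=X$ for all $\nu>1/\sqrt2$, while $\hat T(1/\sqrt2)=\emptyset$.

## 4. KKT condition for weak Pareto solutions

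Suppose that $\mathrm{int}(K)\ne\emptyset$. A feasible point $\bar x$ is a *weak Pareto solution* of $(\mathcal P)$ if no feasible $x$ satisfies $f(x)\in f(\bar x)-\mathrm{int}(K)$.

The proof of the KKT condition in [11] passes through the Robinson-Ursescu theorem, perturbation of metric regularity and a formula for the Clarke normal cone. We use Theorem 3.1 and one separation instead. Minimizing a perturbed distance function approximately is a classical way to find multipliers, going back to Ekeland [7] and Clarke [3]. Here a halving iteration in the manner of Graves [8] takes the place of the variational principle.

**Theorem 4.1.** *Let $X$ be a Banach space and $Y,Z,W$ be normed spaces. Let $\mathrm{int}(K)\neq\emptyset$, and let $\bar x$ be a weak Pareto solution of $(\mathcal P)$ at which* (WRQ) *holds. Then there exist $y^*\in\mathbb 1_{K^+}$, $z^*\in Q^+$ and $w^*\in W^*$ such that*

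$$y^*\circ\nabla f(\bar x)+z^*\circ\nabla g(\bar x)+w^*\circ\nabla h(\bar x)=0\quad\text{and}\quad\langle z^*,g(\bar x)\rangle=0. \tag{4.1}$$

*Proof.* We may assume $f(\bar x)=0$, so that $F(\bar x)\in-D$. Take $e\in Y$ with $e+B_Y\subset K$. Then (2.1) holds with $C=\{e\}$. By Theorem 3.1, applied to the constant sequence $\bar x$, it suffices to show that $\bar x\in\hat T(\mu)$ for arbitrarily small $\mu>0$.

Let $c$ be as in (3.1) and fix $0<\eta<1/(3c)$. Choose $\delta>0$ such that $\|\nabla F(x)-\nabla F(\bar x)\|\le\eta$ and $\|F(x)-F(\bar x)\|\le\eta$ on $B(\bar x,\delta)$. Let $v:=(te,0,0)$, where $t>0$ is so small that $\|v\|<2\eta\min\{1,\delta\}$, and put

$$\varphi(x):=d(F(x)+v,-D).$$

Then $\varphi$ is continuous and $\varphi(\bar x)\le\|v\|$. It has no zero, since a zero would be a feasible point $x$ with $f(x)\in-te-K\subset-\mathrm{int}(K)$.

Starting from $x_0=\bar x$, choose $x_{k+1}$, for as long as possible, such that

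$$\|x_{k+1}-x_k\|\le\frac{\varphi(x_k)}{4\eta}\quad\text{and}\quad\varphi(x_{k+1})<\frac{\varphi(x_k)}2.$$

The numbers $\varphi(x_k)/(4\eta)$ have sum at most $\|v\|/(2\eta)<\delta$. Since $X$ is complete, an infinite sequence would converge to a zero of $\varphi$. So the process stops at some point $x$. With $a:=\varphi(x)>0$ and $\tau:=a/(4\eta)$, the ball $x+\tau B_X$ lies in $B(\bar x,\delta)$, and $\varphi\ge a/2$ on it.

Put $p:=F(x)+v$. For $\|u\|\le\tau$, the mean value inequality gives $\|F(x+u)-F(x)-\nabla F(\bar x)u\|\le\eta\tau=a/4$. Hence the convex set $p+\nabla F(\bar x)(\tau B_X)+D$ does not meet the open ball $B(0,a/4)$. By the separation theorem, some functional $m=(y^*,z^*,w^*)$ of norm one is at least $a/4$ on this set. It follows that $m\in D^+$ and

$$\frac a4+\tau\|m\circ\nabla F(\bar x)\|\le\langle m,p\rangle\le\inf_{q\in D}\|p+q\|=a.$$

Thus $\|m\circ\nabla F(\bar x)\|\le3\eta$ and $\langle m,p\rangle>0$. The latter gives

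$$0\ge\langle z^*,g(\bar x)\rangle=\langle m,F(\bar x)\rangle\ge-\|p-F(\bar x)\|\ge-3\eta.$$

So $R_{\bar x}(m)\le3\eta$, and (3.1) yields $\|y^*\|\ge1/c-3\eta>0$. Dividing $m$ by $\|y^*\|$, we get $\bar x\in\hat T\big(3c\eta/(1-3c\eta)\big)$. Since $\eta$ can be taken arbitrarily small, the theorem follows. □

We close with an example showing that Theorem 4.1, unlike Theorem 3.1, needs $X$ to be complete. The proof of [11, Theorem 3.4] invokes [11, Proposition 3.3], which assumes Banach spaces, so the example does not conflict with that argument.

**Example 4.2.** Let $W=\ell^1$, and let $X\subset\ell^1$ be the subspace of finitely supported sequences. Let $Y=\mathbb R$, $K=\mathbb R_+$, $Z=Q=\{0\}$ and $g=0$. Define the bounded linear maps

$$f(x)=x_1,\qquad h(x)=(x_k-2x_{k+1})_{k\ge1}.$$

The only feasible point is $\bar x=0$, which is therefore a weak Pareto solution.

Given $w\in B_W$, put $u_1=0$ and $u_{k+1}=-\sum_{j=1}^k2^{-j}w_{k+1-j}$. Then $\|u\|_1\le1$ and $u_k-2u_{k+1}=w_k$ for all $k$. The truncations of $u$ lie in $B_X$, and their images under $h$ converge to $w$. Hence (WRQ) holds with $r=1$.

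However, the vectors $u^n=(1,\frac12,\dots,2^{1-n},0,0,\dots)\in X$ satisfy $f(u^n)=1$ and $\|h(u^n)\|=2^{1-n}\to0$. So no $w^*\in W^*$ satisfies $f+w^*\circ h=0$, and (4.1) fails.
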